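\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
{\large \bf How Far the Comparison Theorem for Feller's Strong Law\\ Extends to Random Walks on Groups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Li, Liang, and Rosalsky proved that, in a separable Banach space, Feller's strong law of large numbers passes from a norming $a_n$ to a norming $b_n$ whenever $b_n/a_n$ is nondecreasing. We determine what remains of this theorem for symmetric random walks on countable groups with a length function, or equivalently when translations are replaced by affine isometries. We treat normings for which $a_n/n$ is nonincreasing and $a_n/n^{\alpha}$ is nondecreasing for some $\alpha>1/2$. The law passes from $a_n$ to $b_n$ on all commutative groups if and only if the ratio of the inverse functions $a^{-1}/b^{-1}$ is almost increasing. It does so on all groups only in the trivial case $a_n\asymp b_n$. In particular, the free group on two generators has a left-invariant metric in which the Marcinkiewicz-Zygmund law holds for all symmetric walks and all $1<p<2$, while Kolmogorov's law fails. For isometries of uniformly convex spaces, the set of exponents $p\in[1,2)$ for which the law holds can be $[1,r]\cup P$, for any $1<r<2$ and any $F_\sigma$ set $P\subseteq(r,2)$.

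\vskip 0.3cm

\noindent {\bf Running Head}: Feller's Strong Law on Groups

\section{Introduction and the main results}

Our starting point is the following comparison theorem for the strong law of large numbers (SLLN) of Feller (1946).

\vskip 0.3cm

\noindent {\bf Theorem A}.~{\rm (Theorem 1.1 of Li, Liang, and Rosalsky (2017))}.
{\it Let $\mathbf{B}$ be a real separable Banach space, and let $0<a_n\uparrow\infty$ and $0<b_n/a_n\uparrow$. Write $S_n$ for the sum of $n$ independent copies of a $\mathbf{B}$-valued random variable $X$. Assume that $S_n/a_n\to0$ almost surely (a.s.) for each symmetric $X$ with $\sum_n\PP(\|X\|>a_n)<\infty$. Then each $X$ with $\sum_n\PP(\|X\|>b_n)<\infty$ satisfies
\[
\frac{S_n-n\E\left(XI\{\|X\|\le b_n\}\right)}{b_n}\to0~~\mbox{a.s.}
\]
If the last series diverges, this quotient is a.s. unbounded.}

\vskip 0.3cm

For symmetric $X$ the centering vanishes, and the statement involves only the group operation and the distance. The proof uses more, since it rescales the summands and applies the contraction principle. Our purpose is to find out how much of the linear structure the theorem needs.

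Let $G$ be a countable group with identity $e$. A {\it length} on $G$ is a function $\|\cdot\|:G\to[0,\infty)$ with $\|e\|=0$, $\|g^{-1}\|=\|g\|$, and $\|gh\|\le\|g\|+\|h\|$. A $G$-valued random variable $X$ is {\it symmetric} if $X^{-1}$ has the law of $X$. For independent and identically distributed (i.i.d.) copies $X_n$ of $X$, put $S_n=X_1\cdots X_n$. We say that $(G,\|\cdot\|)$ has {\it property $F(a)$} if, for every symmetric $X$,
\begin{equation}\label{F}
\sum_{n=1}^\infty\PP(\|X\|>a_n)<\infty\quad\mbox{implies}\quad\lim_{n\to\infty}\frac{\|S_n\|}{a_n}=0~~\mbox{a.s.}
\end{equation}

An action of $G$ on a Banach space $\mathbf B$ by affine isometries defines the length $\|g\|=\|g\cdot0\|_{\mathbf B}$. If $X_i$ acts as $x\mapsto U_ix+v_i$, then
\[
S_n\cdot0=v_1+U_1v_2+\cdots+U_1\cdots U_{n-1}v_n,
\]
and Theorem A concerns the case in which every $U_i$ is the identity. Every length arises from such an action on a separable space. Indeed, put $c_g(h)=\|g^{-1}h\|-\|h\|$, and let $G$ act on the closed span of the $c_g$ in $\ell_\infty(G)$ by $g\cdot f=f(g^{-1}\,\cdot\,)+c_g$.

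By a {\it norming} we mean a positive sequence $a=\{a_n;~n\ge1\}$ satisfying Feller's conditions
\begin{equation}\label{norming}
a_n/n^{\alpha}\uparrow~~\mbox{for some }\alpha>1/2\quad\mbox{and}\quad a_n/n\downarrow,
\end{equation}
where monotonicity need not be strict. Examples are $n^{1/p}$, $1\le p<2$. We extend $a$ to $[0,\infty)$ by taking $a(x)=a_1x$ on $[0,1]$ and making $\log a(x)$ affine in $\log x$ between consecutive positive integers. This preserves (\ref{norming}). The inverse function is denoted by $a^{-1}$.

The main result shows that the comparison can fail whenever $b_n/a_n$ is unbounded, however slowly it grows.

\begin{theorem}\label{T1}
Let $b,a^{(1)},a^{(2)},\ldots$ be normings such that $\limsup_n b_n/a^{(j)}_n=\infty$ for every $j$. Let $\mathbb F_2$ be the free group on two generators, with word length $|\cdot|$. There is a length on $\mathbb F_2$, satisfying $|g|^{1/2}\le\|g\|\le2|g|$, with the following two properties.

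{\bf (i)}~~$F(a)$ holds for every norming $a$ such that $a_n=O(a_n^{(j)})$ for some $j$.

{\bf (ii)}~~There is a symmetric $X$ such that
\[
\sum_{n=1}^\infty\PP(\|X\|>b_n)<\infty\quad\mbox{and}\quad\lim_{n\to\infty}\frac{\|S_n\|}{n}\ge\frac25~~\mbox{a.s.}
\]
\end{theorem}

The second result identifies all valid comparisons between two normings.

\begin{theorem}\label{T2}
Let $a$ and $b$ be normings, and put $L(x)=a^{-1}(x)/b^{-1}(x)$.

{\bf (i)}~~$F(a)$ implies $F(b)$ for every length on every countable commutative group if and only if $L$ is almost increasing, that is,
\begin{equation}\label{almost}
\sup_{1\le x\le y}L(x)/L(y)<\infty.
\end{equation}

{\bf (ii)}~~$F(a)$ implies $F(b)$ for every length on every countable group if and only if $a_n\asymp b_n$, that is, $b_n/a_n$ is bounded away from $0$ and $\infty$.
\end{theorem}

By Theorem A, the exponents $p\in[1,2)$ for which sums in a given Banach space obey the SLLN with norming $n^{1/p}$ form an interval. For isometries this fails even in uniformly convex spaces.

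\begin{theorem}\label{T3}
Let $1\le r<2$, and let $P\subseteq(r,2)$ be an $F_\sigma$ set. The free group of countably infinite rank acts by affine isometries on a separable reflexive Banach space, uniformly convex if $r>1$, in such a way that for the associated length
\[
\left\{p\in[1,2);~F(n^{1/p})\mbox{ holds}\right\}=[1,r]\cup P.
\]
\end{theorem}

\begin{remark}
Take $b_n=n$ and $a^{(j)}_n=n^{1/p_j}$ with $2>p_j\downarrow1$, $p_j>1$, in Theorem \ref{T1}. Then, for each $1<p<2$, every symmetric $X$ with $\E\|X\|^p<\infty$ satisfies $\|S_n\|=o(n^{1/p})$ a.s., but some symmetric $X$ with $\E\|X\|<\infty$ has positive speed. Theorem \ref{T3} with $r=1$ gives an action on a reflexive space for which the law holds exactly at the rational $p\in[1,2)$.
\end{remark}

\begin{remark}
Theorem \ref{T1} is sharp in three respects. If $b_n=O(a^{(j)}_n)$ for some $j$, then (i) excludes (ii). Growth faster than linear is impossible in (ii), since $\E\|X\|<\infty$ there. Finally, no centering restores the law. For if $\|S_n\cdot0-\gamma_n\|_{\mathbf B}/n\to0$ in probability for some vectors $\gamma_n$, and $S_n'$ is an independent copy of $S_n$, then $\|(S_n')^{-1}S_n\|/n\to0$ in probability, whereas $(S_n')^{-1}S_n$ has the law of $S_{2n}$.
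\end{remark}

\begin{remark}
The hypothesis $b_n/a_n\uparrow$ of Theorem A does not imply (\ref{almost}), so it is insufficient even for commutative groups. To see this, let $\log a$ and $\log(b/a)$ be piecewise affine in $\log x$, with slopes in $\{2/3,3/4\}$ and $\{0,1/4\}$ respectively. On the $k$th interval where $b/a$ is constant, let its value be $K_k\to\infty$, and let $\log a$ have slope $2/3$ for a long time and then slope $3/4$ for a long time. On that interval $L(b(x))=a^{-1}(K_ka(x))/x$ drops from $K_k^{3/2}$ to $K_k^{4/3}$.
\end{remark}

\begin{remark}
The remaining assertions of Feller's SLLN hold for every length. If $b$ is a norming and $\sum_n\PP(\|X\|>b_n)=\infty$, then $\limsup_n\|S_n\|/b_n=\infty$ a.s., by the Borel-Cantelli lemma and $\|X_n\|\le\|S_{n-1}\|+\|S_n\|$. If $b_n/n\uparrow\infty$, then $F(b)$ follows from Feller's theorem applied to $\sum_{i\le n}\|X_i\|$.
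\end{remark}

Theorems \ref{T1}, \ref{T2}, and \ref{T3} are proved in Sections 2, 3, and 4. The idea behind Theorem \ref{T1} is to give a word credit for its letters $s^{\pm1}$ only where they are interrupted, at every scale, by long powers of the other generator $t$. A walk with heavy tails supplies these interruptions. Most of the work goes into showing that no walk with lighter tails does.

We end this section with the closest earlier work. For a Banach space, de Acosta (1981) showed that the SLLN with norming $n^{1/p}$ is equivalent to Rademacher type $p$. Karlsson and Ledrappier (2006) studied the linear rate of escape for invariant metrics on groups. Karlsson and Monod (2008) derived strong laws by composing a distance with a concave function, a device that we borrow for the necessity in Theorem \ref{T2} (i). Naor and Peres (2008) proved that $\E\|S_n\|^p=O(n)$ for simple random walks acting on $p$-uniformly smooth spaces, and noted that the action of a free group on the edges of its Cayley tree, which goes back to Haagerup (1979), shows this to be sharp. Theorem \ref{T3} uses that action with a new norm. Our Lemma \ref{cuts} is an elementary version, for trees, of estimates of the kind developed by Mathieu and Sisto (2020) and Gou\"ezel (2022). We know of no earlier study of the comparison problem on groups. Our lengths are not word metrics, and we do not settle the problem for word metrics of finitely generated groups.

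\section{Proof of Theorem 1.1}

For a norming $a$, the function $a^{-1}(x)/x$ is nondecreasing and $a^{-1}(x)/x^2$ decreases to $0$. For a random variable $\xi\ge0$, the condition $\sum_n\PP(\xi>a_n)<\infty$ is equivalent to $\E a^{-1}(\xi)<\infty$. Hence it is preserved under finite sums and multiples, and it implies $\E\xi<\infty$. The letter $C$ denotes finite constants that may change from line to line. Four lemmas are needed, of which the first is classical.

\begin{lemma}\label{real}
Let $a$ be a norming, and let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d. and nonnegative, with $\E a^{-1}(\xi)<\infty$. Then, a.s.,
\[
\sum_{i=1}^n(\xi_i-\E\xi)=o(a_n),\qquad\sum_{i=1}^n\xi_i^2=o(a_n^2),\qquad\max_{i\le n}\xi_i=o(a_n).
\]
\end{lemma}

\noindent{\it Proof}~~By the Kolmogorov-Marcinkiewicz-Zygmund SLLN, Theorem A applies on the real line to $\xi$ with the sequence $a_n$, and to $\xi^2$ with the sequence $a_n^2$. The first centering is negligible because
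\[
na_n^{-1}\E\left(\xi I\{\xi>a_n\}\right)\le\E\left(a^{-1}(\xi)I\{\xi>a_n\}\right)\to0.
\]
The second is negligible because $n(\xi/a_n)^2I\{\xi\le a_n\}$ tends to $0$ and is dominated by $a^{-1}(\xi)$. The third assertion follows from the second. ~$\Box$

\vskip 0.3cm

In the next two lemmas, $\mathbb F$ is a free group with a finite or countable basis containing an element $t$. A {\it path} is a finite geodesic, possibly empty, in the Cayley tree of $\mathbb F$. We write $[g,h]$ for the path from $g$ to $h$, and $|Q|$ for the number of edges of a path $Q$. An edge is {\it marked} if its label is not $t^{\pm1}$.

\begin{lemma}\label{pieces}
For $g_0,\ldots,g_n\in\mathbb F$, the path $[g_0,g_n]$ is a concatenation $Q_1\cdots Q_n$, where $Q_i$ is a possibly empty subpath of $[g_{i-1},g_i]$.
\end{lemma}

\noindent{\it Proof}~~The path $[g_0,g_n]$ is an initial part of $[g_0,g_{n-1}]$ followed by a final part of $[g_{n-1},g_n]$. Now use induction. ~$\Box$

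\vskip 0.3cm

Index the i.i.d. steps by $\mathbb Z$, and put $S_0=e$, $S_i=S_{i-1}X_i$, and $I_i=[S_{i-1},S_i]$, where $I_i$ includes its endpoints. Call $i<j$ {\it linked} if some vertex of $I_i$ and some vertex of $I_j$ lie in the same left coset of $\langle t\rangle$. This event depends only on $X_i,\ldots,X_j$. For an integer $h\ge1$, call $m$ an {\it $h$-cut} if no $i\le m$ is linked to any $j>m+h$.

\begin{lemma}\label{cuts}
{\bf (i)}~~To each $h$-cut $m$ one can assign a marked edge that separates $\bigcup_{i\le m}I_i$ from $\bigcup_{j>m+h}I_j$. Two $h$-cuts that differ by at least $h$ are assigned different edges.

{\bf (ii)}~~Suppose that $X$ is symmetric, that $\E|X|^{1/2}<\infty$, and that the support of $X$ does not lie in a cyclic subgroup. Then there are $C<\infty$ and $\theta\in(0,1)$ such that, for all $i<j$, $m$, and $h$,
\[
\PP(i\mbox{ and }j\mbox{ are linked})\le C\theta^{j-i}\quad\mbox{and}\quad\PP(m\mbox{ is not an $h$-cut})\le C\theta^h.
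\]
\end{lemma}

\noindent{\it Proof}~~The two unions in (i) are disjoint subtrees. The shortest path joining them has its endpoints in different cosets of $\langle t\rangle$, so it contains a marked edge. This edge separates $S_m$ from $S_{m+h}$. It does not separate $S_{m'}$ from $S_{m'+h}$ if $m'\ge m+h$. This proves (i).

In (ii), the support of $X$ generates a noncommutative free group. By the theorem of Kesten (1959), convolution by the law of $X$ has norm $\rho<1$ on $\ell_2$ of this group. Thus $\PP(S_n=g)\le\rho^n$ for all $g$ and all $n\ge0$. Put $n=j-i$ and $K=\rho^{-n/4}$. Outside an event of probability at most $C(n+1)K^{-1/2}$, we have $|X_i|,\ldots,|X_j|\le K$. If in addition $i$ and $j$ are linked, then
\[
X_{i+1}\cdots X_{j-1}=ut^lv^{-1}\quad\mbox{for some }u\in[X_i^{-1},e],~v\in[e,X_j],~|l|\le(n+1)K.
\]
Conditioning on $X_i$ and $X_j$, we obtain
\[
\PP(i\mbox{ and }j\mbox{ are linked})\le C(n+1)\left(K^{-1/2}+K^3\rho^{n-1}\right)\le C(n+1)\rho^{n/8}.
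\]
For each $n>h$ there are at most $n$ pairs with $i\le m$, $j>m+h$, and $j-i=n$. Both bounds therefore hold for any $\theta\in(\rho^{1/8},1)$. ~$\Box$

\begin{lemma}\label{super}
Let $X$ take its values among the identity, the basis elements of a free group, and their inverses. Let $\Lambda$ consist of two basis elements and their inverses, and suppose that $X$ takes each of these four values with probability $\pi/4$. Let $H(g)$ count the letters from $\Lambda$ in the reduced word of $g$. Then $(1-\pi/8)^{-n}2^{-H(S_n)}$, $n\ge0$, is a supermartingale.
\end{lemma}

\noindent{\it Proof}~~A step outside $\Lambda$ leaves $H$ unchanged. Of the four steps in $\Lambda$, at most one lowers $H$ by $1$, and the others raise it by $1$. So one step multiplies $2^{-H}$, in conditional mean, by at most $1-\pi+\pi(\frac14\cdot2+\frac34\cdot\frac12)=1-\pi/8$. ~$\Box$

\vskip 0.3cm

We also use the subadditive ergodic theorem of Kingman (1968) in the following form: for any length with $\E\|X\|<\infty$, the sequence $\|S_n\|/n$ converges a.s. to the constant $\lim_n\E\|S_n\|/n$.

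\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{T1}}~~Let $s,t$ be the generators of $\mathbb F_2$. Let $j(1),j(2),\ldots$ be a sequence in which every positive integer occurs infinitely often. Put $r_0=1$. By hypothesis, we can choose integers $D_1,D_2,\ldots$ successively so that $r_k=a^{(j(k))}(D_k)$ satisfies
\begin{equation}\label{choice}
D_k\ge2^{k+7}k\quad\mbox{and}\quad2r_{k-1}\le r_k\le2^{-k}b(D_k),\quad k\ge1.
\end{equation}

Let $N(Q)$ be the number of marked edges of a path $Q$. Call $Q$ {\it $k$-dense} if
\[
N(Q)\ge D_k\quad\mbox{and}\quad|Q|\le r_k^2,
\]
and {\it dense} if it is $k$-dense for some $k\ge1$. Let $N'(Q)$ be the number of marked edges of $Q$ that lie in a dense subpath of $Q$. Define
\[
\sigma(Q)=N(Q)-2N'(Q),\qquad\lambda(g)=\max_{Q\subseteq[e,g]}\sigma(Q),\qquad\|g\|=|g|^{1/2}+\lambda(g),
\]
the maximum being over all subpaths, including the empty one.

The score $\sigma$ is invariant under left translation and reversal. For a path $QQ'$ we have $N'(QQ')\ge N'(Q)+N'(Q')$. Hence
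\begin{equation}\label{score}
\sigma(QQ')\le\sigma(Q)+\sigma(Q'),\qquad\mbox{and}\qquad\sigma(Q)=-N(Q)\le-D_k~\mbox{ if $Q$ is $k$-dense.}
\end{equation}
By Lemma \ref{pieces}, $\lambda$ is a length, and so is $\|\cdot\|$. Since $0\le\lambda(g)\le|g|$, we have $|g|^{1/2}\le\|g\|\le2|g|$.

\vskip 0.2cm

{\it Proof of Part (i).}~~Suppose that $a_n=O(a^{(j)}_n)$, and put $\mathcal K=\{k;~j(k)=j\}$. Let $X$ be symmetric with $\E a^{-1}(\|X\|)<\infty$. Lemma \ref{real}, applied to $|X|^{1/2}$, gives $|S_n|\le\sum_{i\le n}|X_i|=o(a_n^2)$ a.s. It therefore remains to prove that
\begin{equation}\label{goal}
\lambda(S_n)=o(a_n)~~\mbox{a.s.}
\end{equation}
For every integer $c\ge1$ and $k\in\mathcal K$ we have $a(cD_k)\le Ccr_k$. So we also know that
\begin{equation}\label{short}
|S_{cD_k}|/r_k^2\to0~~\mbox{a.s. as $k\to\infty$ in $\mathcal K$.}
\end{equation}

Suppose first that $X$ takes its values in a cyclic group $\langle g\rangle$. Write $g=uwu^{-1}$ as a reduced word, with $w$ cyclically reduced. If $w$ is a power of $t$, then $\lambda(g^m)\le2|u|$ for all $m$. Otherwise the runs of $t^{\pm1}$ in the words $g^m$ have bounded length. Since $r_k^2/D_k\to\infty$ along $\mathcal K$, there is then a $k$ such that, for all $m$, each subpath of $[e,g^m]$ with exactly $D_k$ marked edges is dense. Subpaths with at least $D_k$ marked edges thus have negative score, and $\lambda(g^m)\le D_k$. In both cases $\lambda(S_n)$ is bounded.

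From now on we may assume that Lemma \ref{cuts} (ii) applies. If $|g|\le r_k^2$, every subpath of $[e,g]$ with at least $D_k$ marked edges is dense, and so $\lambda(g)\le D_k$. By (\ref{short}), the a.s. limit of $\lambda(S_n)/n$ is at most $1/c$ for every $c$. Kingman's theorem yields
\begin{equation}\label{zero}
\E\lambda(S_n)=o(n).
\end{equation}

To pass from (\ref{zero}) to (\ref{goal}), we show that the score has no upward drift over blocks of a suitable fixed length. Fix $h$ so that $\PP(0\mbox{ is not an $h$-cut})\le1/8$. By (\ref{short}) and (\ref{zero}), we can fix $k\in\mathcal K$ such that, with $D=D_k$ and $M=2hD$,
\[
\PP(|S_M|>r_k^2)\le1/4\quad\mbox{and}\quad\E\lambda(S_M)\le D/2.
\]
For $u\ge1$, put $Y_u=S_{(u-1)M}^{-1}S_{uM}$. Let $Z_u$ be the indicator of the event that $|Y_u|\le r_k^2$ and that at least $D$ of the $2D$ times $(u-1)M+ih$, $0\le i<2D$, are $h$-cuts. The expected number of these times that are not $h$-cuts is at most $D/4$. Markov's inequality gives $\E Z_u\ge1/2$, so
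\[
V_u=\lambda(Y_u)-DZ_u\quad\mbox{satisfies}\quad\E V_u\le0.
\]

By Lemma \ref{pieces}, write $[e,S_{nM}]=Q_1\cdots Q_n$ with $Q_u\subseteq[S_{(u-1)M},S_{uM}]$. We claim that
\begin{equation}\label{block}
\sigma(Q_u)\le V_u,\quad1\le u\le n.
\end{equation}
This is clear if $Z_u=0$. If $Z_u=1$, Lemma \ref{cuts} (i) provides $D$ distinct marked edges, each of which separates $\{S_i;~i\le(u-1)M\}$ from $\{S_i;~i\ge uM\}$. These edges lie on $[e,S_{nM}]$, and on none of the paths $[S_{(v-1)M},S_{vM}]$ with $v\ne u$. They therefore belong to $Q_u$. As $|Q_u|\le|Y_u|\le r_k^2$, the path $Q_u$ is $k$-dense, and (\ref{block}) follows from (\ref{score}).

Any subpath of $[e,S_{nM}]$ consists of consecutive pieces $Q_u$ together with at most two partial pieces. From (\ref{score}), (\ref{block}), and $\E V_u\le0$, we get
\begin{equation}\label{main}
\lambda(S_{nM})\le2\max_{u\le n}\lambda(Y_u)+2\max_{m\le n}\left|\sum_{u=1}^m(V_u-\E V_u)\right|.
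\end{equation}
The variables $\lambda(Y_u)$ are i.i.d. and $\E a^{-1}(\lambda(Y_1))<\infty$. By Lemma \ref{real}, their contribution to both terms of (\ref{main}) is $o(a_n)$ a.s.

To treat the $Z_u$, define $Z_u^{(d)}$ like $Z_u$, but ignoring all linked pairs with $j-i>d$. Then $Z_u^{(d)}$ depends only on the $X_i$ with $(u-1)M-d\le i\le uM+d$, and
\[
\PP\left(Z_u\ne Z_u^{(d)}\right)\le C\sum_{l>d}l\theta^l.
\]
Thus ${\rm Cov}(Z_u,Z_v)$ decays exponentially in $|u-v|$, and any sum of $n$ consecutive $Z_u$ has variance at most $Cn$. Splitting $\{1,\ldots,m\}$ into dyadic intervals, as in the Rademacher-Menshov inequality, we obtain
\[
\E\max_{m\le n}\left|\sum_{u=1}^m(Z_u-\E Z_u)\right|^2\le Cn\log^2(2n).
\]
Let $\alpha>1/2$ be as in (\ref{norming}). By the Borel-Cantelli lemma along the powers of $2$, the maximum of the absolute partial sums is $o(n^\alpha)$ a.s., hence $o(a_n)$. So $\lambda(S_{nM})=o(a_n)$ a.s. Finally, for $nM\le m<(n+1)M$,
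\[
\lambda(S_m)\le\lambda(S_{nM})+M\max_{i\le m}\lambda(X_i)=o(a_m)~~\mbox{a.s.}
\]
This proves (\ref{goal}).

\vskip 0.2cm

{\it Proof of Part (ii).}~~Put $l_0=1$. For $k\ge1$, let $l_k$ be the power of $4$ with $2r_k^2<l_k\le8r_k^2$. By (\ref{choice}), the $l_k$ are strictly increasing. Write
\[
x_l=t^lst^l\quad\mbox{and}\quad\Lambda_k=\left\{x_{l_k}^{\pm1},~x_{2l_k}^{\pm1}\right\},\quad k\ge0.
\]
Put $\pi_k=64k/D_k\le2^{-k-1}$ for $k\ge1$, and $\pi_0=1-\sum_{k\ge1}\pi_k$. Let $X$ take each value in $\Lambda_k$ with probability $\pi_k/4$. For $k\ge1$ and $y\in\Lambda_k$, we have $\|y\|\le(4l_k+1)^{1/2}+1\le7r_k$. Also $b^{-1}(r_k)\le2^{-k}D_k$, by (\ref{choice}). Therefore
\[
\E b^{-1}(\|X\|)\le C+49\sum_{k=1}^\infty\pi_k2^{-k}D_k<\infty.
\]

Consider a product $y_1\cdots y_m$ of elements of $\bigcup_k\Lambda_k$ with $y_{i+1}\ne y_i^{-1}$. Write $y_i=t^{u_i}s^{\pm1}t^{u_i}$. The $u_i$ are signed powers of $2$ and $u_{i+1}\ne-u_i$, so
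\begin{equation}\label{runs}
|u_i+u_{i+1}|\ge\max(|u_i|,|u_{i+1}|)/2.
\end{equation}
No letter $s^{\pm1}$ cancels. Hence the elements $x_{l_k},x_{2l_k}$, $k\ge0$, freely generate a subgroup $\Gamma$, and the path $[e,y_1\cdots y_m]$ has exactly $m$ marked edges. Each step of the walk changes this number by $\pm1$, and lowers it with conditional probability at most $1/4$. Consequently
\begin{equation}\label{speed}
\E N([e,S_n])\ge n/2.
\end{equation}

For $g\in\Gamma$, let $H_k(g)$ count the letters from $\Lambda_k$ in the reduced form of $g$. Lemma \ref{super} and the maximal inequality for nonnegative supermartingales give, for $k\ge1$,
\[
\PP\left(H_k(S_n)=0\mbox{ for some }n\ge D_k/2\right)\le\exp(-\pi_kD_k/16)=\exp(-4k).
\]
Call a time $i$ {\it exceptional} if $H_k(S_i^{-1}S_{i'})=0$ for some $k\ge1$ and some $i'\in\mathbb Z$ with $|i'-i|\ge D_k/2$. By the symmetry of $X$, the last bound applies in both directions of time. So each $i$ is exceptional with probability at most $2\sum_{k\ge1}\exp(-4k)<1/20$.

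Let $S_n=y_1\cdots y_m$ in reduced form, and let $\tau_i$ be the first nonnegative time at which the walk equals $y_1\cdots y_i$. The walk moves between neighbours in the Cayley tree of $\Gamma$, so $0=\tau_0<\tau_1<\cdots<\tau_m\le n$. Suppose that the $i$th marked edge of $[e,S_n]$ lies in a $k$-dense subpath, whose marked edges have the numbers $v,\ldots,w$. Then $w-v+1\ge D_k\ge2$. Each of these edges adjoins a complete run of $t^{\pm1}$ inside the subpath, and that run has length at most $r_k^2<l_k/2$. By (\ref{runs}), none of $y_v,\ldots,y_w$ belongs to $\Lambda_k$. Moreover, one of $\tau_w-\tau_i$ and $\tau_i-\tau_{v-1}$ is at least $D_k/2$. Hence $\tau_i$ is exceptional.

It follows that $\E N'([e,S_n])\le n/20$. Together with (\ref{speed}), this gives
\[
\E\|S_n\|\ge\E\sigma([e,S_n])\ge\frac n2-\frac n{10}=\frac{2n}5.
\]
Since $\E\|X\|<\infty$, Kingman's theorem completes the proof. ~$\Box$

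\section{Proof of Theorem 1.2}

In a commutative group the steps cannot be rescaled, but they can be made rarer. This is the basis of the first of the following two lemmas. The second adapts the variance argument of de Acosta (1981).

\begin{lemma}\label{weak}
Let $G$ be commutative with property $F(a)$. Assume (\ref{almost}) and $L(x)\to\infty$. If $X$ is symmetric and $\E b^{-1}(\|X\|)<\infty$, then $\|S_n\|/b_n\to0$ in probability.
\end{lemma}

\noindent{\it Proof}~~It suffices to show that every sequence $n_k\to\infty$ has a subsequence along which $\|S_{2n_k}\|/R_k\to0$ in probability, where $R_k=b(n_k)$. Let $X^{(k)}$ equal $X$ if $\|X\|\le R_k$, and $e$ otherwise. Put $\pi_k=1/L(R_k)=n_k/a^{-1}(R_k)$. By (\ref{almost}),
\[
\pi_ka^{-1}(\|X^{(k)}\|)\le C\left(1+b^{-1}(\|X\|)\right),
\]
and the left side tends to $0$ pointwise. By dominated convergence, we may pass to a subsequence for which
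\begin{equation}\label{mix}
\sum_k\pi_k\le1\quad\mbox{and}\quad\sum_k\pi_k\E a^{-1}(\|X^{(k)}\|)<\infty.
\end{equation}

Define a new random walk $T_m$ as follows. Each step independently receives the label $k$ with probability $\pi_k$, and is then an independent copy of $X^{(k)}$. Unlabelled steps equal $e$. By (\ref{mix}) and $F(a)$, we have $\|T_m\|/a_m\to0$ a.s. Let $\tau_k$ be the time of the $n_k$th step with label $k$. Then $\tau_k\ge n_k$ and $\E\tau_k=a^{-1}(R_k)$. So $a(\tau_k)/R_k\le\max(1,\tau_k/\E\tau_k)$ is bounded in probability, and $\|T_{\tau_k}\|/R_k\to0$ in probability.

By commutativity, $T_{\tau_k}=U_kV_k$, where $U_k$ is the product of the first $n_k$ steps with label $k$, and $V_k$ is independent of $U_k$. Let $U_k'$ be a copy of $U_k$ that is independent of both. Then
\[
\frac{\|U_k(U_k')^{-1}\|}{R_k}\le\frac{\|U_kV_k\|+\|U_k'V_k\|}{R_k}\to0\quad\mbox{in probability.}
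\]
By symmetry, $U_k(U_k')^{-1}$ is distributed as a product of $2n_k$ independent copies of $X^{(k)}$. Such a product can be coupled to equal $S_{2n_k}$ outside an event of probability at most $2n_k\PP(\|X\|>b(n_k))$, which tends to $0$. ~$\Box$

\begin{lemma}\label{strong}
Let $G$ be commutative and let $b$ be a norming. If $\E b^{-1}(\|X\|)<\infty$ and $\|S_n\|/b_n\to0$ in probability, then $\|S_n\|/b_n\to0$ a.s.
\end{lemma}

\noindent{\it Proof}~~Let $n$ run through the powers of $2$. Let $M_n$ be the value of $\max_{m\le n}\|S_m\|$ after each step of length greater than $b_n$ has been replaced by $e$. Since $\sum_{n=2^j}n\PP(\|X\|>b_n)<\infty$, a.s. the two maxima agree for all large $n$. Ottaviani's inequality, whose proof uses only independence and the triangle inequality, shows that $M_n/b_n\to0$ in probability.

By commutativity, changing one step from $g$ to $g'$ changes the maximum by at most $\|g\|+\|g'\|$. The Efron-Stein inequality (see Steele (1986)) therefore gives
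\[
{\rm Var}(M_n)\le2n\E\left(\|X\|^2I\{\|X\|\le b_n\}\right).
\]
Let $\alpha>1/2$ be as in (\ref{norming}) for $b$. For $x\le b_n$ we have $x/b_n\le(b^{-1}(x)/n)^\alpha$. Summing a geometric series, we find that
\[
\sum_{n=2^j}{\rm Var}(M_n)/b_n^2\le C\E b^{-1}(\|X\|)<\infty.
\]
Hence $(M_n-\E M_n)/b_n\to0$ a.s. The convergence in probability forces $\E M_n/b_n\to0$, and so $M_n/b_n\to0$ a.s. As $b_{2n}\le2b_n$, the lemma follows. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{T2}}~~We have $b_n=a(nL(b_n))$. By (\ref{norming}), it follows that $b_n=O(a_n)$ if $L$ is bounded on $[1,\infty)$, and that $a_n=O(b_n)$ if $L$ is bounded away from $0$ there. The latter holds under (\ref{almost}). Also, $F(a)$ and $F(b)$ are the same property when $a_n\asymp b_n$.

Assume (\ref{almost}). Then either $L$ is bounded and $a_n\asymp b_n$, or $L(x)\to\infty$ and Lemmas \ref{weak} and \ref{strong} apply. This proves the sufficiency in Part (i).

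Suppose next that (\ref{almost}) fails. Choose $1\le x_k\le y_k$ with $L(x_k)\ge4^kL(y_k)$. Since $L$ is continuous and positive, $y_k\to\infty$. Put
\[
c=b^{-1}(1),\qquad\pi_k=c2^{-k}/b^{-1}(x_k),\qquad n_k=\lceil b^{-1}(y_k)\rceil.
\]
Then $\sum_k\pi_k\le1$ and
\begin{equation}\label{many}
n_k\pi_k\ge c2^ka^{-1}(y_k)/a^{-1}(x_k)\ge c2^k.
\end{equation}
Take disjoint sets $E_k$ of unit coordinate vectors of $\ell_1$, with $E_k$ of size $kn_k^2$. With probability $\pi_k$, let $X$ be uniform on $\{\pm a^{-1}(x_k)v;~v\in E_k\}$, and with the remaining probability let $X=0$. Let $G$ be the additive group generated by the values of $X$, and put $\|g\|=a(\|g\|_{\ell_1})$. This is a length because $a$ is increasing and $a(x)/x$ is nonincreasing.

For this length, the series condition in (\ref{F}) says that the step is integrable in $\ell_1$. The SLLN of Mourier (1953) then shows that symmetric walks are $o(n)$ in $\ell_1$ a.s. Since $a(\epsilon n)\le\epsilon^\alpha a_n$ for $\epsilon\le1$, property $F(a)$ holds.

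On the other hand, the above $X$ has $\E b^{-1}(\|X\|)=c$. With probability tending to $1$, at least $n_k\pi_k/2$ of the first $n_k$ steps use coordinates from $E_k$, and no two of these use the same coordinate. By (\ref{many}), for large $k$ we then have $\|S_{n_k}\|\ge y_k\ge b(n_k)/2$. So $F(b)$ fails, and Part (i) is proved.

The sufficiency in Part (ii) has already been noted. Conversely, suppose that $F(a)$ implies $F(b)$ on all countable groups. Theorem \ref{T1} gives $b_n=O(a_n)$. Part (i) gives (\ref{almost}), and hence $a_n=O(b_n)$. ~$\Box$

\section{Proof of Theorem 1.3}

Put $U=(r,2)\setminus P$. If $U$ is empty, the trivial action suffices. Otherwise write $U=\bigcap_mU_m$, where the sets $U_m\subseteq(r,2)$ are open and decreasing. By the Whitney decomposition, each $U_m$ is a countable union of closed intervals whose concentric triples lie in $U_m$ and cover each point only finitely often. List these intervals, for all $m$ and with repetitions, as $[c_k-\delta_k,c_k+\delta_k]$, $k\ge1$. Then
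\begin{align}
p\in U\quad&\Longrightarrow\quad|p-c_k|\le\delta_k~\mbox{ for infinitely many }k,\label{in}\\
p\notin U\quad&\Longrightarrow\quad|p-c_k|>3\delta_k~\mbox{ for all but finitely many }k.\label{out}
\end{align}
Put $q_k=c_k-2\delta_k\in(r,2)$ and $m_k=2^{8k/\delta_k}$. Choose $w_k\ge3$ with
\begin{equation}\label{w}
w_k^{\delta_k}\ge2^{k+2}m_k\log^2w_k,
\end{equation}
and, in this section, put $D_k=w_k^{c_k+2\delta_k}$ and $z_k=1-1/D_k$.

Let $\mathbb F$ be free on $t,s_1,s_1',s_2,s_2',\ldots$. Orient the edges of its Cayley tree by their labels, and say that an edge has {\it level $k$} if its label is $s_k$ or $s_k'$. For each $k$, delete the vertices of the tree independently with probability $1/D_k$, keeping the interiors of the edges. The components of what remains partition the edges into {\it clusters} $W$. Write $\mathbf E_k$ for the expectation over these deletions. For a finitely supported real function $x$ on the edges, define
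\[
\|x\|_{\mathbf B}^2=\sum_fx(f)^2+\sum_{k=1}^\infty w_k^2\,\mathbf E_k\sum_W\Bigg(\sum_{f\in W\text{ of level }k}|x(f)|^{q_k}\Bigg)^{2/q_k},
\]
and let $\mathbf B$ be the completion.

For $1<q\le2$, the norm of $\ell_q$ satisfies
\[
\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(q-1)\|y\|^2;
\]
see Ball, Carlen, and Lieb (1994). This inequality is preserved under sums and integrals of squared seminorms. So $\mathbf B$ is uniformly convex if $r>1$. In all cases $\mathbf B$ is a closed subspace of an $\ell_2$-sum of uniformly convex spaces, and hence is reflexive.

Left translation by $g$ induces a linear isometry $U_g$ of $\mathbf B$. Let $c_g$ be the signed indicator of the edges of $[e,g]$. Then $c_{gh}=c_g+U_gc_h$, so $g\cdot x=U_gx+c_g$ is an action by affine isometries. With $N_k$ counting edges of level $k$, put
\[
\|Q\|_k^2=w_k^2\,\mathbf E_k\sum_WN_k(Q\cap W)^{2/q_k}\quad\mbox{and}\quad\|g\|_k=\|[e,g]\|_k.
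\]
The length associated with the action is given by $\|g\|^2=|g|+\sum_k\|g\|_k^2$. Note that $\|Q\|_k$ does not increase on passing to a subpath, and that it is either $0$ or at least $w_k$. For a set $K$ of levels, write $\|g\|_K^2=\sum_{k\in K}\|g\|_k^2$.

\begin{lemma}\label{norm}
Let $d$ denote the distance in the Cayley tree. The following hold for all $g$, $k$, and $n$.

{\bf (i)}~~$\|g\|_k^2\le2w_k^2D_k|g|$.

{\bf (ii)}~~If $1\le p<2$ and $p\le q_k$ for all $k\in K$, then $\|S_n\|_K^p\le\sum_{i=1}^n\|X_i\|_K^p$.

{\bf (iii)}~~$\displaystyle\|S_n\|_k^2\le\sum_{i=1}^n\|X_i\|_k^2+2\sum_{1\le i<j\le n}z_k^{d(I_i,I_j)}\|X_i\|_k\|X_j\|_k$.
\end{lemma}

\noindent{\it Proof}~~The $i$th and $j$th edges of a path $Q$ lie in the same cluster with probability $z_k^{|i-j|}$. Hence $\mathbf E_k\sum_W|Q\cap W|^2\le2D_k|Q|$, which gives (i).

Write $[e,S_n]=Q_1\cdots Q_n$ with $Q_i\subseteq I_i$, by Lemma \ref{pieces}. The number $\|g\|_K^p$ is the $L_{2/p}$ norm of $w_k^pN_k([e,g]\cap W)^{p/q_k}$, regarded as a function of $k\in K$, the deletions, and $W$. Since $u\mapsto u^{p/q_k}$ is subadditive, (ii) follows from Minkowski's inequality.

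For (iii), put $\nu_i(W)=N_k(Q_i\cap W)^{1/q_k}$. Then $\|S_n\|_k^2\le w_k^2\mathbf E_k\sum_W(\sum_i\nu_i(W))^2$, and we expand the square. Let $i<j$, with $Q_i$ and $Q_j$ nonempty. The sum $\sum_W\nu_i(W)\nu_j(W)$ vanishes unless all the vertices from the end of $Q_i$ to the start of $Q_j$ are retained. This event has probability at most $z_k^{d(I_i,I_j)}$. The sum is also at most
\[
\Big(\sum_W\nu_i(W)^2\Big)^{1/2}\Big(\sum_W\nu_j(W)^2\Big)^{1/2}.
\]
This product depends only on the interior vertices of $Q_i$ and $Q_j$, and so is independent of that event. By the Cauchy-Schwarz inequality, its expectation is at most $w_k^{-2}\|X_i\|_k\|X_j\|_k$. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{T3}}~~First let $p\in U$, and restrict $k$ to the infinite set in (\ref{in}). Let $X$ take each of the values $s_k^{\pm1},(s_k')^{\pm1}$ with probability $\pi_k/4$, where $\pi_k=2^{-k}w_k^{-p}$, and let $X=e$ otherwise. These four values have length $(1+w_k^2)^{1/2}$, so $\E\|X\|^p<\infty$. Put $n_k=\lceil m_k/\pi_k\rceil$. By (\ref{w}),
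\[
n_k\le2^{k+1}m_kw_k^p\le D_k/2.
\]
Hence, whatever the value of $S_{n_k}$, the path $[e,S_{n_k}]$ lies in a single cluster with probability at least $1/2$. By Lemma \ref{super} and Markov's inequality,
\[
\PP\left(N_k([e,S_{n_k}])\le m_k/8\right)\le2^{m_k/8}\exp(-m_k/8)\to0.
\]
Outside this event, $\|S_{n_k}\|\ge w_km_k^{1/q_k}/12$. Since $1/q_k-1/p\ge\delta_k/4$, we then have
\[
\frac{\|S_{n_k}\|}{n_k^{1/p}}\ge\frac{m_k^{\delta_k/4}}{12\cdot2^{k+1}}=\frac{2^k}{24}.
\]
Thus $F(n^{1/p})$ fails.

Now let $p\in[1,2)\setminus U$, and let $X$ be symmetric with $\E\|X\|^p<\infty$. By Lemma \ref{real},
\begin{equation}\label{diag}
|S_n|\le\sum_{i=1}^n\|X_i\|^2=o(n^{2/p})~~\mbox{a.s.}
\end{equation}
By Lemma \ref{norm} (i), $\|S_n\|_K=o(n^{1/p})$ a.s. for every finite set $K$. This settles the case in which $X$ is supported on a cyclic subgroup, since only finitely many levels occur there. So we may assume that Lemma \ref{cuts} (ii) applies. By (\ref{out}), it remains to treat the two sets
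\[
K_-=\{k;~p<c_k-3\delta_k\}\quad\mbox{and}\quad K_+=\{k;~p>c_k+3\delta_k\}.
\]

For $K=\{k\in K_-;~k\ge k_0\}$, Lemma \ref{norm} (ii) and Kolmogorov's SLLN give
\[
\limsup_{n\to\infty}\|S_n\|_K^p/n\le\E\|X\|_K^p~~\mbox{a.s.}
\]
The right side tends to $0$ as $k_0\to\infty$, and finitely many levels are negligible. Hence $\|S_n\|_{K_-}=o(n^{1/p})$ a.s.

For $K_+$, let $n\ge2$ run through the powers of $2$, and put $h_n=\lceil\log^2n\rceil$. By Lemma \ref{cuts} (ii) and the Borel-Cantelli lemma, a.s. for all large $n$ each of the times $1,\ldots,n$ is an $h_n$-cut. Lemma \ref{cuts} (i) then gives
\[
d(I_i,I_j)\ge\lfloor(j-i-1)/h_n\rfloor,\quad1\le i<j\le n.
\]
Also, by (\ref{diag}), a.s. for all large $n$ we have $\|X_i\|_k=0$ whenever $i\le n$ and $w_k^p>n$. For such $n$, Lemma \ref{norm} (iii) yields
\begin{equation}\label{cross}
\max_{m\le n}\|S_m\|_{K_+}^2\le\sum_{i=1}^n\|X_i\|^2+2R_n,
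\end{equation}
where
\[
R_n=\sum_{k\in K_+,~w_k^p\le n}~~\sum_{1\le i<j\le n}z_k^{\lfloor(j-i-1)/h_n\rfloor}\|X_i\|_k\|X_j\|_k.
\]
Since $\|X\|_k$ is either $0$ or at least $w_k$, we have $\E\|X\|_k\le w_k^{1-p}\E\|X\|^p$. By independence,
\[
\E R_n\le Cnh_n\sum_{k\in K_+,~w_k^p\le n}D_kw_k^{2-2p}.
\]
Using $p<2$, the definition of $K_+$, and (\ref{w}), we conclude that
\[
\sum_{n=2^j}\frac{\E R_n}{n^{2/p}}
\le C\sum_{k\in K_+}D_kw_k^{2-2p}\sum_{n=2^j\ge w_k^p}n^{1-2/p}\log^2n
\le C\sum_{k\in K_+}D_kw_k^{-p}\log^2w_k
\le C\sum_k2^{-k}<\infty.
\]
Therefore $R_n=o(n^{2/p})$ a.s. along the powers of $2$. By (\ref{diag}) and (\ref{cross}), $\|S_m\|_{K_+}=o(m^{1/p})$ a.s. Hence $F(n^{1/p})$ holds, and the theorem is proved. ~$\Box$

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Ball, K., Carlen, E. A., Lieb, E. H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. {\bf 115}, 463-482 (1994).

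\item de Acosta, A.: Inequalities for {\it B}-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157-161 (1981).

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257-262 (1946).

\item Gou\"ezel, S.: Exponential bounds for random walks on hyperbolic spaces without moment conditions. Tunis. J. Math. {\bf 4}, 635-671 (2022).

\item Haagerup, U.: An example of a non nuclear $C^*$-algebra, which has the metric approximation property. Invent. Math. {\bf 50}, 279-293 (1979).

\item Karlsson, A., Ledrappier, F.: On laws of large numbers for random walks. Ann. Probab. {\bf 34}, 1693-1706 (2006).

\item Karlsson, A., Monod, N.: Strong law of large numbers with concave moments. arXiv:0803.1856 (2008).

\item Kesten, H.: Symmetric random walks on groups. Trans. Amer. Math. Soc. {\bf 92}, 336-354 (1959).

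\item Kingman, J. F. C.: The ergodic theory of subadditive stochastic processes. J. Roy. Statist. Soc. Ser. B {\bf 30}, 499-510 (1968).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

\item Mathieu, P., Sisto, A.: Deviation inequalities for random walks. Duke Math. J. {\bf 169}, 961-1036 (2020).

\item Mourier, E.: \'El\'ements al\'eatoires dans un espace de Banach. Ann. Inst. H. Poincar\'e {\bf 13}, 161-244 (1953).

\item Naor, A., Peres, Y.: Embeddings of discrete groups and the speed of random walks. Int. Math. Res. Not. (2008); arXiv:0708.0853.

\item Steele, J. M.: An Efron-Stein inequality for nonsymmetric statistics. Ann. Statist. {\bf 14}, 753-758 (1986).

\end{enumerate}

\end{document}
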